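# Rank growth caused by average-based preconditioners in the CG method for parameter-dependent Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank CG methods for parameter-dependent Lyapunov equations commonly use a preconditioner built at an average parameter. We show that this preconditioner can itself create high intermediate ranks. We consider symmetric positive definite coefficients with affine parameter dependence, the identity as mass matrix, and a zero initial guess. Among preconditioners defined by a function of pairs of eigenvalues of the averaged matrix, exactly the Kronecker sums guarantee, at fixed conditioning, that all iterates have ranks polylogarithmic in the inverse tolerance $1/\varepsilon$. Every other choice, including ADI and sign function preconditioners, can produce ranks $\varepsilon^{-\gamma}$ for some $\gamma>0$, even when truncating at level $\varepsilon$. If the condition number $\kappa$ grows, then one ADI step gives the exact iterates a worst-case rank of $\exp(\kappa^{1/4+o(1)})$ at relative Frobenius tolerance $1/\kappa$. Without any preconditioner, the same problems need only rank $O(\kappa^{1/2}\log\kappa)$. Both lower bounds hold for arbitrarily small fixed parameter variation.

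## 1. Introduction

We study the family of Lyapunov equations

$$A(\alpha)X(\alpha)+X(\alpha)A(\alpha)=BB^T,\qquad A(\alpha)=A_0+\sum_{i=1}^p\alpha^{(i)}A_i,\tag{1.1}$$

with symmetric $A_i\in\mathbb R^{n\times n}$ and nonzero $B\in\mathbb R^{n\times t}$. Solutions are wanted at samples $\alpha_1,\dots,\alpha_m$ for which $A(\alpha)$ is positive definite. The origin is assumed to lie in the convex hull of the samples, so that $A_0$ is an averaged matrix.

Kressner, Plešinger, and Tobler [7] solve all these equations together by a CG method in low-rank tensor arithmetic, with one preconditioner derived from $A_0$. For a single equation, they observe that one ADI step removes most of the transient growth of the ranks. For a family, the ranks are larger again, which they attribute to the preconditioner being less effective. Their design criteria are that a preconditioner should reduce the condition number and that its inverse should be a short sum of Kronecker products.

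This leads to the question of the present paper. *Can a preconditioner that meets both criteria be the cause of high ranks, and which preconditioners never are?*

Transient rank growth is well documented [3, 7, 8, 13], and the truncated CG method is analyzed in [16]. For a single unpreconditioned equation, the rank grows at most linearly with the iteration number; see [9, Sec. 3] and the recent work of Lungová and Plešinger [12]. For general operators of Kronecker structure, Kressner and Uschmajew [9] bound the rank by a factor per step, which gives an exponential upper bound. Thresholding methods [1, 2] control ranks by modifying the iteration. We are not aware of earlier lower bounds for the rank that a preconditioner creates in (1.1), or of a characterization of the preconditioners that avoid it.

In Section 2, we define the peak rank of the CG method and a class of average-based preconditioners containing those of [7].

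In Section 3, we prove that preconditioners of the form $I\otimes P+P\otimes I$ keep the peak rank polylogarithmic in $1/\varepsilon$. For $P=A_0$, the order of the bound in [7, Thm. 3.2] extends from the solution to every iterate.

In Section 4, we prove that every other preconditioner in the class admits examples with peak rank $\varepsilon^{-\gamma}$, at fixed conditioning. This also holds for the truncated method.

In Section 5, we let the conditioning grow. For $\ell$ ADI steps with geometrically spaced shifts, the worst-case peak rank of the exact iterates at tolerance $1/\kappa$ is $\exp(\kappa^{1/(4\ell)+o(1)})$. Thus the exponential upper bound is essentially attained, although the solution has rank $O(\log^2\kappa)$.

**Remark 1.1.** *The lower bounds are worst-case statements about specially constructed matrices. They make no claim about the finite element examples in [7]. The initial guess is always zero, and Section 5 concerns the iteration without truncation.*

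## 2. The preconditioned CG method

### 2.1. Basic properties

Let $\mathcal X,\mathcal B\in\mathbb R^{n\times n\times m}$ have the slices $X(\alpha_l)$ and $BB^T$, and write the sampled equations as $\mathcal A\mathcal X=\mathcal B$. A preconditioner $\mathcal P$ is a symmetric positive definite operator on $\mathbb R^{n\times n}$, applied to each slice. We write $\|\cdot\|$ for the Frobenius norm and $\kappa(\cdot)$ for the spectral condition number.

The CG method starts from $\mathcal X_0=0$, $\mathcal R_0=\mathcal B$, $\mathcal D_0=\mathcal Z_0=\mathcal P^{-1}\mathcal B$ and computes

$$\begin{aligned}
\mathcal W&=\mathcal A\mathcal D_k,& a&=\langle\mathcal R_k,\mathcal Z_k\rangle/\langle\mathcal W,\mathcal D_k\rangle,\\
\mathcal X_{k+1}&=\mathcal X_k+a\mathcal D_k,&\mathcal R_{k+1}&=\mathcal R_k-a\mathcal W,\\
\mathcal Z_{k+1}&=\mathcal P^{-1}\mathcal R_{k+1},&\mathcal D_{k+1}&=\mathcal Z_{k+1}+\tfrac{\langle\mathcal R_{k+1},\mathcal Z_{k+1}\rangle}{\langle\mathcal R_k,\mathcal Z_k\rangle}\mathcal D_k .
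\end{aligned}\tag{2.1}$$

After termination we set $\mathcal X_k=\mathcal X$.

We recall three standard facts [11]. Let the spectrum of $\mathcal K=\mathcal P^{-1}\mathcal A$ lie in $[\lambda,\Lambda]$ with $\lambda>0$. First, up to termination,

$$\mathcal X_k=Q_k(\mathcal K)\mathcal Z_0,\quad \mathcal Z_k=\psi_k(\mathcal K)\mathcal Z_0,\quad \psi_k(z)=1-zQ_k(z)=\prod_{i=1}^k\Big(1-\frac z{\theta_i}\Big),\tag{2.2}$$

with Ritz values $\theta_i\in[\lambda,\Lambda]$. Second, the increments are $\mathcal A$-orthogonal and span the Krylov spaces. Comparison with a steepest descent step gives

$$\|\mathcal X_{k+1}-\mathcal X_k\|_{\mathcal A}^2\ge\|\mathcal Z_k\|_{\mathcal P}^2/\Lambda.\tag{2.3}$$

Third, for $0<\varepsilon<1$, the Chebyshev estimate implies

$$\|\mathcal X-\mathcal X_k\|\le\tfrac\varepsilon4\|\mathcal X\|\quad\text{for}\quad k\ge k_*:=\Big\lceil\sqrt{\Lambda/\lambda}\,\log\big(8\kappa(\mathcal A)/\varepsilon\big)\Big\rceil .\tag{2.4}$$

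### 2.2. Average-based preconditioners

A *symbol* on an interval $\mathcal I\subset(0,\infty)$ of positive length is a symmetric function $h:\mathcal I\times\mathcal I\to(0,\infty)$. If $A_0$ has eigenvalues $\lambda_i\in\mathcal I$, it defines a preconditioner by

$$(\mathcal PY)_{ij}=h(\lambda_i,\lambda_j)Y_{ij}$$

in an orthonormal eigenbasis of $A_0$. We call $h$ *additive* if $h(x,y)=g(x)+g(y)$. Then $\mathcal P$ is the Kronecker sum $I\otimes g(A_0)+g(A_0)\otimes I$. Examples are $h=1$ (no preconditioner) and $h=x+y$ (an exact solve at the average).

**ADI($\ell$).** With shifts $\varphi_i>0$ and $\rho_j(x)=\prod_{i\le j}\frac{x-\varphi_i}{x+\varphi_i}$, the symbol is given by

$$\frac1{h(x,y)}=\frac{1-\rho_\ell(x)\rho_\ell(y)}{x+y}=\sum_{j=1}^\ell\frac{2\varphi_j\,\rho_{j-1}(x)\rho_{j-1}(y)}{(x+\varphi_j)(y+\varphi_j)}.\tag{2.5}$$

**Sign($\ell$).** With $\omega_j>0$, $s_0(x)=x$, and $s_j=(s_{j-1}+\omega_j^2/s_{j-1})/(2\omega_j)$, it is given by

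$$\frac1{h(x,y)}=\prod_{j=1}^\ell\frac1{2\omega_j}\Big(1+\frac{\omega_j^2}{s_{j-1}(x)s_{j-1}(y)}\Big).$$

**Lemma 2.1.** *If $h$ is continuous and nonconstant, and $1/h$ is a finite sum of products of a function of $x$ and a function of $y$, then $h$ is not additive. This applies to ADI($\ell$) and Sign($\ell$) for all $\ell\ge1$.*

*Proof.* Otherwise $g$ takes infinitely many values, and $[1/h(x_i,x_j)]$ yields nonsingular Cauchy matrices of every size, a contradiction. In the two examples, $1/h$ is a rational function. It is nonconstant because $1/h(x,x)\to0$ as $x\to\infty$ in the first case, and $1/h(x,x)\to\infty$ as $x\to0$ in the second. □

The *contrast* of (1.1) is the smallest ratio $b/a$ such that $aA_0\preceq A(\alpha_l)\preceq bA_0$ for all $l$, with $a>0$. For $p=1$ and samples in $[-1,1]$, we say that the *variation* is at most $\eta<1$ if $-\eta A_0\preceq A_1\preceq\eta A_0$. The contrast is then at most $(1+\eta)/(1-\eta)$.

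### 2.3. The peak rank

For a real or complex tensor $\mathcal Y$, the mode-1 matricization $Y^{(1)}$ places its slices side by side. Let $e_r(\mathcal Y)$ be the Frobenius distance of $Y^{(1)}$ from the matrices of rank at most $r$. We use the same notation for matrices. This quantity is 1-Lipschitz and does not increase under compression by isometries, in particular under passing to a submatrix. It also satisfies $e_{r+r'}(\mathcal Y+\mathcal Y')\le e_r(\mathcal Y)+e_{r'}(\mathcal Y')$.

The *peak rank* is

$$r_{\rm peak}(\varepsilon)=\min\{r:\ e_r(\mathcal X_k)\le\varepsilon\|\mathcal X\|\ \text{for all }k\}.$$

By (2.4), it is at most $r$ whenever $e_r(\mathcal X_k)\le\frac\varepsilon2\|\mathcal X\|$ for all $k\le k_*$. The next lemma collects the bounds obtained by counting ranks as in [9, 12].

**Lemma 2.2.** *If $\mathcal P^{-1}$ is a sum of $\ell$ Kronecker products, then $r_{\rm peak}(\varepsilon)\le t\,(\ell(p+2))^{k_*}$. Without a preconditioner, $r_{\rm peak}(\varepsilon)\le tmk_*$. For ADI($\ell$) and $A(\alpha)\equiv A_0$, we have $r_{\rm peak}(\varepsilon)\le t\ell k_*$.*

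*Proof.* If the columns of all slices lie in a subspace $U$, then $\mathcal A$ moves them into $U+A_0U+\dots+A_pU$. Applying $\mathcal P^{-1}$ multiplies the dimension by at most $\ell$. Summing over the Krylov vectors proves the first bound. In the second case, all columns lie in the span of the columns of $A(\alpha_l)^jB$, $j<k_*$. In the third, $\mathcal K=I-\rho_\ell(A_0)\otimes\rho_\ell(A_0)$, and the slices of $\mathcal Z_0$ are equal and have rank at most $t\ell$. □

## 3. Kronecker sums

The inverse of a Kronecker sum usually has high Kronecker rank, so Lemma 2.2 says little about it. Nevertheless, such preconditioners produce low-rank iterates, without any commutativity assumption. As in [7, Thm. 3.2], we combine a low-rank formula for Lyapunov equations with an expansion in parameters. Here the expansion is applied to the generating function of the Krylov vectors.

**Theorem 3.1.** *Let $\mathcal P=I\otimes P+P\otimes I$ with $P$ symmetric positive definite, and let $\lambda P\preceq A(\alpha_l)\preceq\Lambda P$ for all $l$, with $\lambda>0$. For $0<\varepsilon<1$, put $\chi=\Lambda/\lambda$ and $\bar k=\lceil\sqrt\chi\log(8\chi\kappa(P)/\varepsilon)\rceil$. Then*

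$$r_{\rm peak}(\varepsilon)\le C\,t\,\log(2\kappa(P))\,\log(2\chi)\,\bar k^{\,p+2}$$

*with an absolute constant $C$. If $P=A_0$, the exponent $p+2$ can be replaced by $p+1$.*

*Proof.* Since $\kappa(\mathcal A)\le\chi\kappa(P)$, it suffices to consider $k\le\bar k$. Scaling $P$ does not change the iterates, so we arrange that $\Lambda=1$. Put $\theta=0$ in general. In the special case, define $\theta\in(0,1]$ by $A_0=\theta P$ after the scaling. Then $\widehat A(\alpha)=A(\alpha)-\theta P$ satisfies $-P\preceq\widehat A(\alpha)\preceq P$ at each sample. By (2.2),

$$Q_k(\theta+z)=\sum_{j<k}a_jz^j,\qquad\sum_j|a_j|2^j\le(1+3\chi)^k\le(4\chi)^{\bar k}.\tag{3.1}$$

Fix a sample $\alpha$. For $|\zeta|\le1/2$, let $Y(\zeta)$ be the corresponding slice of $\sum_{j\ge0}\zeta^j(\mathcal K-\theta I)^j\mathcal Z_0$. It solves

$$SY+YS^T=BB^T,\qquad S=P-\zeta\widehat A(\alpha).$$

Each point of the numerical range of $S$ lies in a disc with center $x$ and radius $x/2$, for some $x\in[\lambda_{\min}(P),\lambda_{\max}(P)]$. In particular,

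$$\|Y(\zeta)\|\le\|BB^T\|/\lambda_{\min}(P)\le2\kappa(P)\|X(\alpha)\|.$$

Take the $L=1+\lfloor\log_2\kappa(P)\rfloor$ shifts $2^i\lambda_{\min}(P)$, $0\le i<L$, each repeated $N$ times. Let $\rho$ be the product of the factors $(z-\varphi)/(z+\varphi)$ over these shifts. All factors have modulus at most one in the right half-plane. For the shift with $1\le x/\varphi<2$, the above disc is contained in the disc with diameter $[\varphi/3,3\varphi]$, on which the factor has modulus at most $1/2$.

The Crouzeix–Palencia theorem [4] bounds $\|\rho(S)\|_2$ by $1+\sqrt2$ times the maximum of $|\rho|$ on the numerical range. Thus $\|\rho(S)\|_2\le(1+\sqrt2)2^{-N}$. The identity (2.5) gives the low-rank ADI formula [10]

$$Y=\sum_{i=1}^{LN}V_iV_i^T+\rho(S)Y\rho(S)^T,\tag{3.2}$$

where $V_i$ is a fixed real rational function of $S$ applied to $B$. The last term has norm at most $12\kappa(P)4^{-N}\|X(\alpha)\|$.

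The matrix $S$ is an affine function of the $d=p+1$ variables $\zeta,\zeta\alpha^{(1)},\dots,\zeta\alpha^{(p)}$. In the special case the first variable is absent, and $d=p$. Expand each $V_i$ in these variables at zero. Let $U$ be spanned by the columns of all coefficients of total degree less than $\bar k$. This space does not depend on $\alpha$, and $\dim U\le tLN\bar k^{\,d}$.

For $j<\bar k$, the coefficient of $\zeta^j$ in $\sum_iV_iV_i^T$ has its columns in $U$. Apply Cauchy's estimate on $|\zeta|=1/2$ to the last term of (3.2). With (3.1), this shows that the slice of $\mathcal X_k$ is within

$$12\,\kappa(P)\,(4\chi)^{\bar k}\,4^{-N}\|X(\alpha)\|$$

of a matrix with columns in $U$. Some $N\le C\bar k\log(2\chi)$ makes this at most $\frac\varepsilon2\|X(\alpha)\|$. Summing squares over the samples completes the proof. □

**Remark 3.2.** *A discontinuous symbol can be additive and still give a short Kronecker expansion of $\mathcal P^{-1}$. Round the eigenvalues of $A_0$ down to powers of two, obtaining $P=\sum_j2^jE_j$ with spectral projectors $E_j$. Then $\mathcal P^{-1}=\sum_jE_j\otimes(P+2^jI)^{-1}$ has at most $2+\log_2\kappa(A_0)$ terms, and Theorem 3.1 applies with $\chi$ at most twice the contrast.*

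## 4. Fixed conditioning

From now on, $p=t=1$. The samples are fixed, lie in $[-1,1]$, and include $\alpha=1$. The two samples $\pm1$ are enough. The letters $c,C$ denote positive constants that depend only on the data fixed in the statement at hand, and that may change from line to line.

We model truncation by replacing each tensor $\mathcal S$ computed in (2.1), including the initial ones, by any $\widetilde{\mathcal S}$ with

$$\|\mathcal S-\widetilde{\mathcal S}\|\le C_0\sqrt n\,\varepsilon\,(\|\mathcal S\|+\|\mathcal B\|).\tag{4.1}$$

The factor $\sqrt n$ accommodates the thresholds on individual singular values used in [7]. A fixed cap on the rank is not covered.

**Theorem 4.1.** *Let $h$ be a nonadditive symbol on $\mathcal I$, and fix $0<\eta<1$ and $C_0>0$. There are $u,v\in\mathcal I$ and $\gamma>0$ with the following property. For every sufficiently small $\varepsilon$, there is a problem (1.1) with $\operatorname{spec}(A_0)=\{u,v\}$ and variation at most $\eta$ such that*

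$$r_{\rm peak}(\varepsilon)\ge\varepsilon^{-\gamma}.$$

*On this problem, every truncated CG method satisfying (4.1) also produces an iterate of mode-1 rank at least $\varepsilon^{-\gamma}$.*

### 4.1. A matrix of path sums

Since $h(x,y)$ is not identically $\frac12h(x,x)+\frac12h(y,y)$, there are $u,v$ with

$$\Delta:=h(u,u)+h(v,v)-2h(u,v)\ne0 .$$

Put $\delta_y=h(v,y)-h(u,y)$, so that $\delta_v-\delta_u=\Delta$. After interchanging $u$ and $v$ if necessary, $\delta_u\ne0$.

For words $\mathbf x=x_0\cdots x_a$ and $\mathbf y=y_0\cdots y_b$ in the letters $u,v$, define

$$T(\mathbf x,\mathbf y)=\sum_{\text{paths}}\ \prod_{(i,j)\in\text{path}}\frac1{h(x_i,y_j)} .$$

The sum is over lattice paths from $(0,0)$ to $(a,b)$ with steps $(1,0)$ and $(0,1)$.

**Lemma 4.2.** *Let $q\ge2$ be even and $r=\binom q{q/2}$. Let $T_q$ be the matrix of all $T(\mathbf x,\mathbf y)$ with $\mathbf x$ of length $9q/2$ and $\mathbf y$ of length $5q/2+1$. Then $\sigma_r(T_q)\ge c^q$.*

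*Proof.* Fix $\mathbf y$, and let $N$ be the lower shift matrix on the basis $\mathbf e_0,\dots,\mathbf e_b$. With

$$M_x=\big(\operatorname{diag}(h(x,y_j))_j-N\big)^{-1},\qquad x\in\{u,v\},$$

we have $T(\mathbf x,\mathbf y)=\mathbf e_b^TM_{x_a}\cdots M_{x_0}\mathbf e_0$. A homogeneous noncommutative polynomial of degree $9q/2$ in $M_u,M_v$ therefore describes a linear combination of rows of $T_q$. We build such polynomials from

$$F=M_uM_v-M_vM_u,\qquad G=h(u,u)M_u-h(v,u)M_v .$$

Partition all matrices according to the runs of equal letters in $\mathbf y$. They are then block lower triangular. Since $M_v^{-1}-M_u^{-1}=\operatorname{diag}(\delta_{y_j})$,

$$F=M_uM_v\,[M_u^{-1},M_v^{-1}]\,M_vM_u,\qquad[M_u^{-1},M_v^{-1}]\,\mathbf e_j=(\delta_{y_{j+1}}-\delta_{y_j})\,\mathbf e_{j+1}$$

for $j<b$, and the commutator annihilates $\mathbf e_b$. Its only nonzero entries are thus $\pm\Delta$, leading from the last position of a run to the first position of the next. Hence $F$ is strictly block lower triangular. On a run of the letter $u$, the diagonal block of $G$ is

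$$\delta_u\,N\,(h(u,u)I-N)^{-1}(h(v,u)I-N)^{-1},$$

where $N$ now denotes the shift on that run.

For $\mathbf n,\mathbf n'\in\{0,1\}^q$, each having $q/2$ ones, choose

$$\mathbf y(\mathbf n)=v\,u^{n_1+1}\,v\,u^{n_2+1}\,v\cdots u^{n_q+1}\,v,\qquad\Pi_{\mathbf n'}=(FG^{n'_q}F)\cdots(FG^{n'_1}F).$$

The word has length $5q/2+1$ and consists of $2q+1$ runs. The polynomial has degree $9q/2$ and contains $2q$ factors $F$. In $\mathbf e_b^T\Pi_{\mathbf n'}\mathbf e_0$, each $F$ must therefore advance by exactly one run, and all other factors act through their diagonal blocks.

Put $\mu_y=1/(h(u,y)h(v,y))$. The $i$th bracket contributes $-\Delta^2\mu_v^2$ times the bottom left entry of

$$(\delta_uN)^{n_i'}\big((h(u,u)I-N)(h(v,u)I-N)\big)^{-2-n_i'},$$

a matrix of order $n_i+1$. This entry is zero if $n_i'>n_i$, and equals $\delta_u^{n_i}\mu_u^{2+n_i}$ if $n_i'=n_i$. If $\mathbf n'\ne\mathbf n$, then $n_i'>n_i$ for some $i$, because both vectors have the same sum.

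Let the rows of $\Gamma$ contain the coefficients of the $\Pi_{\mathbf n'}$, and let $T'$ consist of the columns $\mathbf y(\mathbf n)$ of $T_q$. We have shown that

$$\Gamma T'=(\Delta\mu_u\mu_v)^{2q}(\delta_u\mu_u)^{q/2}I_r .$$

The matrix $\Gamma$ has at most $2^q$ rows, each of 1-norm at most $C^q$. Hence $\|\Gamma\|_2\le C^q$, and the claim follows. □

### 4.2. Proof of Theorem 4.1

Index the coordinates by all nonempty words of length at most $7q+1$, so that $n<2^{7q+2}$. Joining each word to its one-letter extensions gives two binary trees. Let $A_0$ be diagonal, with the last letter of each word as its entry. Let $A_1$ be the adjacency matrix multiplied by $\eta'=\eta\min(u,v)/3$. Let $B$ be one at the two roots and zero elsewhere. Then the variation is at most $\eta$, the spectra of $\mathcal A,\mathcal P,\mathcal K$ lie in $[c,C]$, and $\|\mathcal X\|\le C$.

Consider the slice $\alpha=1$, and assign the level $a+b$ to an entry whose words have lengths $a+1$ and $b+1$. Only $A_1$ changes levels, and it changes them by one. Hence $\mathcal K^j\mathcal Z_0$ vanishes above level $j$, and its entries on level $j$ are $\eta'^{\,j}T(\mathbf x,\mathbf y)\ge c^{j+1}$. In particular, CG does not terminate within $7q$ steps. The leading coefficients in (2.2) have modulus at least $C^{-k}$. This gives

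$$\|\mathcal Z_j\|\ge c^q\qquad(j\le7q).\tag{4.2}$$

The entries defining $T_q$ lie on level $7q-1$. The slice of $\mathcal X_{7q}$ therefore contains $T_q$ as a submatrix, multiplied by a number of modulus at least $c^q$. By Lemma 4.2,

$$e_{r-1}(\mathcal X_{7q})\ge c^q,\qquad r=\tbinom q{q/2}\ge2^{q/2}.\tag{4.3}$$

To include truncation, regard one step of (2.1) as a map from $(\mathcal R_j,\mathcal Z_j,\mathcal D_j)$ and the truncation errors to the next triple and the increment of $\mathcal X_j$. This map is homogeneous of degree one. It is composed of bounded linear maps, inner products, multiplications by scalars, and two divisions.

For the exact iteration, $\langle\mathcal R_j,\mathcal D_j\rangle=\langle\mathcal R_j,\mathcal Z_j\rangle$ and $\|\mathcal D_j\|_{\mathcal A}\le\|\mathcal Z_j\|_{\mathcal A}$. The three tensors thus have comparable norms, and both denominators are at least $c\|\mathcal Z_j\|^2$. Consequently, the map has a Lipschitz constant $C$, independent of $n$ and $j$, on the ball of radius $c\|\mathcal Z_j\|$ around the exact data.

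All exact quantities are bounded by $C$. By (4.1), (4.2), and induction, the computed tensors differ from the exact ones by at most $C^q\varepsilon$ during the first $7q$ steps, provided that $\varepsilon\le c_1^q$ for a sufficiently small constant $c_1$.

Decrease $c_1$ so that both $C^q\varepsilon$ and $\varepsilon\|\mathcal X\|$ are smaller than the lower bound in (4.3). Then the peak rank and the rank of the computed iterate number $7q$ are at least $r$. Taking the largest even $q$ with $\varepsilon\le c_1^q$ proves the theorem. □

For small $c_1$, (4.2) also shows that a residual test at level $O(\varepsilon)$ does not stop the method earlier. If the shifts are chosen from the extreme eigenvalues of $A_0$, these eigenvalues can be prescribed by adding decoupled coordinates on which $B$ vanishes.

Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.3.** *Let $h$ be a symbol on a compact interval $\mathcal I$, bounded above and away from zero, and let $\chi>1$. Consider all problems with $\operatorname{spec}(A_0)\subset\mathcal I$ and contrast at most $\chi$. Their peak ranks are uniformly bounded by a polynomial in $\log(1/\varepsilon)$ if and only if $h$ is additive.*

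By Lemma 2.1, no fixed number of ADI or sign function steps has this property, however close $\mathcal K$ is to the identity. For these preconditioners, Lemma 2.2 gives an upper bound $C\varepsilon^{-C}$, so the worst-case growth is indeed algebraic.

## 5. Growing conditioning

The exponent $\gamma$ in Theorem 4.1 may be small. We now show that the effect becomes exponential when many iterations are needed. For $\kappa=\kappa(A_0)$, we use the shifts

$$\varphi_i=\lambda_{\min}(A_0)\,\kappa^{(2i-1)/(2\ell)},\qquad i=1,\dots,\ell.\tag{5.1}$$

For $\ell=1$, this is the optimal shift used in [7], up to the sign convention.

**Theorem 5.1.** *Fix $\delta>0$.*

*(a) Fix $\ell\ge1$ and $0<\eta<1$, and use ADI($\ell$) with the shifts (5.1). For all sufficiently large $\kappa$,*

$$\exp\big(\kappa^{1/(4\ell)-\delta}\big)\le\sup r_{\rm peak}(1/\kappa)\le\exp\big(C\kappa^{1/(4\ell)}\log\kappa\big).$$

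*The supremum is over all problems, of any size, with $\kappa(A_0)=\kappa$ and variation at most $\eta$.*

*(b) Fix a nonadditive $C^\infty$ symbol $h$ on a compact interval $\mathcal I$. For all sufficiently large $\chi$,*

$$\sup r_{\rm peak}(\chi^{-2})\ge\exp\big(\chi^{1/2-\delta}\big).$$

*The supremum is over all problems with $\operatorname{spec}(A_0)\subset\mathcal I$ and contrast at most $\chi$. If $1/h$ is a finite sum of products, it is at most $\exp(C\chi^{1/2}\log\chi)$.*

The examples have two diagonal blocks. The first makes a bounded function of $\mathcal K$ produce high rank. The second slows down CG, which prevents the iterates from hiding this rank in very small coefficients.

### 5.1. A block that creates rank

We let two wave packets travel past $q$ sites. At each site, the preconditioner causes a delay depending on one bit from the row index and one bit from the column index. The resulting phases form a Hadamard matrix. The construction borrows two ideas from quantum computation: Feynman's use of a moving packet as a clock [6], and the principle that a fixed nonlocal interaction can be turned into entangling operations by local control [5]. We use no results from that literature.

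**Lemma 5.2.** *Let the symbol $h$ be $C^\infty$ near an interior point $(x_*,y_*)$ with $\partial_x\partial_yh(x_*,y_*)\ne0$. Fix $0<\eta<1$ and an integer $N\ge2$. For all large $q$, there are a real diagonal matrix $F_0$, a real symmetric matrix $F_1$, a real unit vector $f$, and a number $0<\mu\le Cq^{1+3/N}$ with the following properties.*

1. *The eigenvalues of $F_0$ are within $Cq^{-3/(2N)}$ of $\{x_*,y_*\}$, and $-\eta F_0\preceq F_1\preceq\eta F_0$.*
2. *For $(A_0,A_1,B)=(F_0,F_1,f)$, the slice $Y$ of $\exp(-\mathrm i\mu\mathcal K)\mathcal Z_0$ at $\alpha=1$ satisfies $e_{2^{q-1}}(Y)\ge c/q$.*

*The constants are uniform over symbols whose derivatives of each order are uniformly bounded on a fixed neighborhood of $(x_*,y_*)$, and for which $h$ and $|\partial_x\partial_yh|$ are bounded away from zero at this point.*

*Proof.* **Construction.** Fix smooth nonnegative functions $\beta$ and $\widehat\beta$ such that

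$$\operatorname{supp}\beta\subset[-\tfrac12,\tfrac12],\quad\textstyle\int\beta=1,\qquad\operatorname{supp}\widehat\beta\subset[-3,3],\quad\widehat\beta=1\ \text{on }[-2,2].$$

Put $\omega=\lceil q^{3/N}\rceil$ and $\mathcal G=[-8q,8q]\cap\omega^{-1}\mathbb Z$. For $w\in\{0,1\}^q$, define the profiles

$$x_w(s)=x_*+\vartheta\sum_{j=1}^qw_j\,\beta(s-6j),\qquad y_w(s)=y_*+\vartheta\sum_{j=1}^qw_j\,\widehat\beta(s-6j).$$

The amplitude $\vartheta\asymp\omega^{-1/2}$ is chosen below.

We work in $\mathbb R^2\otimes\mathbb R^{2^{q+1}}\otimes\mathbb R^{\mathcal G}$, where the middle factor labels the profiles. Let $F_0$ multiply by the value of the profile. Let $F_*$ multiply by $x_*$ on the profiles $x_w$, and by $y_*$ on the profiles $y_w$.

Let $\omega E$ be the central difference matrix of order $2N$ for the first derivative on $\mathcal G$, with zero values outside the grid. Then $E^T=-E$ and $\|E\|_2\le C$. For smooth $\phi$ supported in $[-8q,8q]$,

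$$|\omega E\phi-\phi'|\le C\omega^{-2N}\sup|\phi^{(2N+1)}|\quad\text{on }\mathcal G.\tag{5.2}$$

Define the symmetric matrix $F_1$ by

$$F_0+F_1=F_*+\eta'\,J\otimes I\otimes E,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

For a small constant $\eta'>0$ and large $q$, property 1 holds. Let $f$ be the normalization of $(1,0)^T\otimes(1,\dots,1)^T\otimes\beta|_{\mathcal G}$.

**Reduction to a transport equation.** Put $h_*=h(x_*,y_*)$ and $\Omega=(x_*+y_*)\omega/\eta'$. Let $Y(\tau)$ be the slice at $\alpha=1$ of

$$\exp\big(-\mathrm i\,(h_*\omega/\eta')\,\tau\,\mathcal K\big)\mathcal Z_0,\qquad0\le\tau\le7q.$$

We take $\mu=7qh_*\omega/\eta'$, so that $Y=Y(7q)$.

View $Y(\tau)$ as an element of $\mathbb C^n\otimes\mathbb C^n$. In both factors, select the eigenvector $(1,-\mathrm i)^T/\sqrt2$ of $J$, whose eigenvalue is $-\mathrm i$. Select the profile $x_w$ in the first factor and $y_{w'}$ in the second. The resulting subspace is invariant under both $\mathcal A$ and $\mathcal P$. The component $Y_{ww'}$ in it is a function on $\mathcal G\times\mathcal G$ satisfying

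$$H\,\partial_\tau Y_{ww'}+\omega(E_s+E_{s'})Y_{ww'}+\mathrm i\Omega Y_{ww'}=0,\qquad Y_{ww'}(0)=b\,\beta(s)\beta(s').\tag{5.3}$$

Here $E_s,E_{s'}$ act on the indicated variable, and

$$H(s,s')=\frac{h(x_w(s),y_{w'}(s'))}{h_*}\in[\tfrac12,2],\qquad b=\frac{2^{-q-2}}{h_*\|\beta|_{\mathcal G}\|^2}\asymp\frac{2^{-q}}\omega .$$

Write $d=s'-s$ and define

$$T=\int_0^sH(u,u+d)\,du,\qquad\Psi=e^{\mathrm i\Omega(T-s-\tau)}\,\beta(T-\tau)\,\beta(T-\tau+d).$$

The operator $H\partial_\tau+\partial_s+\partial_{s'}$ annihilates $T-\tau$ and $d$, and maps $s$ to $1$. Hence $\Psi$ solves the differential equation in (5.3) with exact derivatives in place of $\omega E$. It vanishes for $|d|>1$.

**The delays.** On the strip $|d|\le3/2$, we have $T=s+\sum_j\int_0^sH_j(u,d)\,du$, where

$$H_j(u,d)=h_*^{-1}\,h\big(x_*+\vartheta w_j\beta(u-6j),\ y_*+\vartheta w_j'\widehat\beta(u+d-6j)\big)-1 .$$

The function $H_j$ vanishes unless $|u+d-6j|\le3$. Thus $T=s$ for $s\le3/2$. As $T$ increases with $s$ at fixed $d$, this gives $\Psi(0)=\beta(s)\beta(s')$.

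On the support of $\beta(u-6j)$ we have $\widehat\beta(u+d-6j)=1$. The full integral of $H_j$ is therefore a number $\nu(w_j,w_j')$ independent of $d$, namely

$$h_*\nu(a,a')=\int\big[h(x_*,y_*+\vartheta a'\widehat\beta(u))-h_*\big]du+\int\big[h(x_*+\vartheta a\beta(u),y_*+\vartheta a')-h(x_*,y_*+\vartheta a')\big]du .$$

Taylor's formula gives

$$\nu(1,1)-\nu(1,0)-\nu(0,1)+\nu(0,0)=\vartheta^2h_*^{-1}\,\partial_x\partial_yh(x_*,y_*)+O(\vartheta^3).$$

By continuity, we can choose $\vartheta\asymp\omega^{-1/2}$ so that this equals $\pm\pi/\Omega$. Then the matrix

$$\Phi=\big[e^{\mathrm i\Omega\nu(a,a')}\big]_{a,a'\in\{0,1\}}$$

equals $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ up to unitary diagonal factors. Both its singular values are $\sqrt2$.

**The discretization error.** Near any point of the strip, all but at most two of the integrals $\int_0^sH_j\,du$ are constant. Consequently, all derivatives of $T-s$ of orders $1,\dots,2N+1$ are $O(\vartheta)$, uniformly in $q,w,w'$. Since $\Omega\vartheta=O(\omega^{1/2})$, the spatial derivatives of $\Psi$ of order $2N+1$ are $O(\omega^{N+1/2})$.

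We also have $|T-s|\le Cq\vartheta\le q/2$ for large $q$. The support of $\Psi$ thus stays away from the boundary of the grid. For each $d$, it is contained in an $s$-interval of length two, so it contains $O(\omega^2)$ grid points. By (5.2), inserting $\Psi$ into (5.3) leaves a defect of Frobenius norm at most $C\omega^{3/2-N}$.

The evolution (5.3) preserves the norm weighted by $H$, because $\omega(E_s+E_{s'})+\mathrm i\Omega I$ is skew-Hermitian. Duhamel's formula gives $\|Y_{ww'}-b\Psi\|\le Cbq\,\omega^{3/2-N}$ at $\tau=7q$. Over all $4^q$ pairs $(w,w')$, the total error in the Frobenius norm is at most

$$Cq\,\omega^{1/2-N}\le Cq^{-5/4}.\tag{5.4}$$

**The final matrix.** At $\tau=7q$, the support of $\Psi$ lies in $s\ge6q+5$, beyond all sites. There $T=s+\sum_j\nu(w_j,w_j')$. Moreover, the grid sum of each relevant translate of $\beta$ equals $\omega(1+O(1/\omega))$.

Compress every $Y_{ww'}$ on both sides with the normalized constant vector on $\mathcal G$. Up to the error (5.4), the resulting $2^q\times2^q$ matrix is

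$$\frac{b\,\omega^2}{|\mathcal G|}\,e^{-7\mathrm iq\Omega}\,\big(\Phi^{\otimes q}+\Theta\big),\qquad\|\Theta\|\le C\,2^q/\omega .$$

The scalar factor has modulus $\asymp2^{-q}/q$. All singular values of $\Phi^{\otimes q}$ equal $2^{q/2}$, so $e_{2^{q-1}}(\Phi^{\otimes q})=2^q/\sqrt2$. Property 2 follows for large $q$. □

### 5.2. A block that delays convergence

For an integer $k\ge2$, let

$$z_i=k^{-2}+(1-k^{-2})\sin^2\frac{i\pi}{2k},\qquad i=0,\dots,k,$$

be the Chebyshev extreme points of $[k^{-2},1]$. A polynomial of degree at most $k$ that is bounded by one at these points is bounded at $0$ by the modulus of the shifted Chebyshev polynomial [14]. That modulus is at most $((k+1)/(k-1))^k\le9$. Also, $z_i\ge(1+\frac34i^2)/k^2$. Therefore

$$\max_i|\psi(z_i)|\ge\tfrac19\quad\text{if }\deg\psi\le k,\ \psi(0)=1,\qquad\text{and}\qquad\sum_iz_i^{-1}\le Ck^2.\tag{5.5}$$

We use the problem

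$$A_0=\operatorname{diag}(F_0,D_0),\qquad A_1=\operatorname{diag}(F_1,D_1),\qquad B=\begin{bmatrix}f\\(k+1)^{-1/2}(1,\dots,1)^T\end{bmatrix},$$

with $F_0,F_1,f$ from Lemma 5.2 and diagonal matrices $D_0,D_1$ of order $k+1$.

**Case (a).** Put $\xi=\kappa^{-1/(2\ell)}$. Append two decoupled coordinates on which $A_1$ and $B$ vanish and $A_0$ has the entries $\xi$ and $\kappa\xi$. These will be its extreme eigenvalues, so that $\varphi_i=\kappa^{(i-1)/\ell}$. Take $x_*=y_*=1$. Then

$$h(1,1)=2,\qquad\partial_x\partial_yh(1,1)=2\rho_\ell'(1)^2\to\tfrac12\quad(\kappa\to\infty).$$

On the complex disc $|x-1|\le1/2$, we have $|\rho_\ell|\le1/3$. By Cauchy's estimates, Lemma 5.2 applies uniformly in $\kappa$.

The function $z(x)=2x/h(x,x)=1-\rho_\ell(x)^2$ satisfies $z(1)=1$ and, for $0<x\le1$,

$$x\le\frac{4x}{(1+x)^2}\le z(x)\le\sum_{i=1}^\ell\frac{4x\varphi_i}{(x+\varphi_i)^2}\le4\ell x .$$

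Let $k=\lfloor(4\ell\xi)^{-1/2}\rfloor$. Then $z(\xi)\le k^{-2}$, so there are $x_i\in[\xi,1]$ with $z(x_i)=z_i$. Set $D_0=\operatorname{diag}(x_i)$ and $D_1=0$.

**Case (b).** Since $h$ is not additive, $\partial_x\partial_yh$ is nonzero at some interior point $(x_*,y_*)$. Use Lemma 5.2 with $\eta=1/2$. Set $k=\lfloor\sqrt{\chi/2}\rfloor$, $D_0=x_*I$, and $D_1=x_*\operatorname{diag}(z_i-1)$. The contrast is at most $2k^2\le\chi$.

In both cases, the tolerance in Theorem 5.1 satisfies $\varepsilon\le k^{-4}$, and the following hold with constants independent of $k$ and $q$.

(i) The spectrum of $\mathcal K$ lies in $(0,C]$, and $\mathcal P\succeq cI$. In case (a), the latter follows from (2.5), which gives $1/h\le2\ell$.

(ii) The $i$th diagonal entry of $D_0+\alpha D_1$ is at least $cz_i$ for $|\alpha|\le1$.

(iii) The unit tensor at the $i$th diagonal position of the second block, in the slice $\alpha=1$, is an eigenvector of both $\mathcal P$ and $\mathcal K$. Its eigenvalue for $\mathcal P$ is at most $C$. Its eigenvalue for $\mathcal K$ is $c_0z_i$, where $c_0>0$ does not depend on $i$.

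### 5.3. Proof of Theorem 5.1

Each $X(\alpha)$ is positive semidefinite, with trace $\frac12B^TA(\alpha)^{-1}B$. Property (ii) and (5.5) thus give

$$\|\mathcal X\|\le Ck.\tag{5.6}$$

By (iii), the residual $\mathcal R_j$ contains the entries $\psi_j(c_0z_i)/(k+1)$. Hence (5.5) implies $\|\mathcal Z_j\|_{\mathcal P}\ge c/k$ for $j\le k$. In particular, CG does not terminate in these steps, and (2.3) gives

$$\|\mathcal X_{j+1}-\mathcal X_j\|_{\mathcal A}\ge c/k\qquad(j<k).\tag{5.7}$$

Let $Q$ be the Taylor polynomial of degree $k-1$ of $e^{-\mathrm i\mu z}$. Its error on the spectrum of $\mathcal K$ is at most $(C\mu)^k/k!$. Choose $q=\lfloor c_1k^{N/(N+3)}\rfloor$, with a constant $c_1\le1$ so small that this error is at most $2^{-k}$. Put $\mathcal Y=Q(\mathcal K)\mathcal Z_0$.

The operator $\mathcal K$ is self-adjoint in the $\mathcal P$-inner product, and $\|\mathcal Z_0\|_{\mathcal P}\le C$. Property (i) and Lemma 5.2 therefore yield, for large $k$,

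$$\|\mathcal Y\|_{\mathcal A}\le C,\qquad e_{2^{q-1}}(\mathcal Y)\ge c/q-C2^{-k}\ge c/k.\tag{5.8}$$

Here we used that, by the block diagonal structure, the matrix $Y$ of Lemma 5.2 is a submatrix of a slice of $\exp(-\mathrm i\mu\mathcal K)\mathcal Z_0$.

As an element of the complexified $k$th Krylov space, $\mathcal Y$ has an expansion

$$\mathcal Y=\sum_{j<k}a_j(\mathcal X_{j+1}-\mathcal X_j).$$

Orthogonality and (5.7) give $\sum|a_j|^2\le Ck^2$, and hence $\sum|a_j|\le Ck^{3/2}$. With $r=r_{\rm peak}(\varepsilon)$, we obtain from (5.6) that

$$e_{kr}(\mathcal Y)\le2\sum_j|a_j|\;\varepsilon\|\mathcal X\|\le Ck^{-3/2}.$$

For large $k$, comparison with (5.8) forces

$$r_{\rm peak}(\varepsilon)>2^{q-1}/k .$$

We have $k\asymp\kappa^{1/(4\ell)}$ in case (a) and $k\asymp\chi^{1/2}$ in case (b). Choosing $N$ sufficiently large in terms of $\delta$ proves both lower bounds.

For the upper bound in (a), every eigenvalue of $A_0$ is within a factor $1/\xi$ of a shift, where again $\xi=\kappa^{-1/(2\ell)}$. Thus $|\rho_\ell|\le(1-\xi)/(1+\xi)$ on the spectrum of $A_0$, and the spectrum of $\mathcal K$ lies in $[(1-\eta)\xi,\,2(1+\eta)]$. This gives $k_*\le C\kappa^{1/(4\ell)}\log\kappa$. In (b), the spectral ratios of $\mathcal K$ and $\mathcal A$ are $O(\chi)$, so $k_*\le C\chi^{1/2}\log\chi$. Lemma 2.2 completes the proof. □

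### 5.4. Summary of rank bounds

Table 5.1 compares the bounds in the setting of Theorem 5.1(a). One ADI step lowers the bound on the iteration count from $O(\kappa^{1/2}\log\kappa)$ to $O(\kappa^{1/4}\log\kappa)$. As soon as the parameter varies, it also raises the worst-case rank from polynomial in $\kappa$ to exponential in a power of $\kappa$.

**Table 5.1.** *Worst-case mode-1 ranks at tolerance $1/\kappa$, for $p=t=1$, fixed samples, and fixed variation bound $\eta\in(0,1)$.*

| Object | Rank | Source |
|---|---|---|
| Solution | $O(\log^2\kappa)$ | [15], applied to each sample |
| Iterates, exact Lyapunov solve with $A_0$ | $O(\log^3\kappa)$ | Theorem 3.1 |
| Iterates, no preconditioner | $O(\kappa^{1/2}\log\kappa)$ | Lemma 2.2 |
| Iterates, ADI(1), $A_1=0$ | $O(\kappa^{1/4}\log\kappa)$ | Lemma 2.2 |
| Iterates, ADI(1) | $\exp(\kappa^{1/4+o(1)})$ | Theorem 5.1 |

## 6. Conclusions and future work

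For the family (1.1), a small condition number and a short Kronecker expansion of $\mathcal P^{-1}$ do not ensure that the CG iterates are about as compressible as the solution. Within the class of Section 2.2, polylogarithmic ranks at fixed conditioning are guaranteed precisely when $\mathcal P$ is a Kronecker sum. In that case, the generating function of the Krylov vectors again solves a Lyapunov equation. For smooth symbols, the same condition separates polynomial growth in the contrast $\chi$ from worst-case growth of at least $\exp(\chi^{1/2-o(1)})$, at tolerance $\chi^{-2}$.

Theorem 5.1 bounds the rank needed to follow the exact iterates. We have not shown that a truncated CG method reaches these exponential ranks, since it may depart from the exact iteration. For truncation at a fixed tolerance, we have proved only the algebraic lower bound of Theorem 4.1. Tolerances that decrease during the iteration, as in [1, 2], are covered by neither result. It also remains to determine how much of the effect occurs for finite element matrices with piecewise smooth coefficients.
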